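\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cyc}{\bnu_{\rm cyclic}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Testing for lack of fit in paired comparison data\\ when the cyclic items are unknown}
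\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When no pair is compared more than once, existing tests of linear stochastic transitivity for cardinal data must be told either the error variance or which items may be cyclic. We show that neither is needed, and determine the cost of doing without them. The comparison graph is an Erd\H{o}s--R\'enyi graph on $K$ items with mean degree of larger order than $\log K$. The errors have an unknown distribution with four moments. The cyclic items form an unknown set of unknown size, which may comprise any fraction of the items below two thirds. We construct one test for this whole range. Under normal errors it attains the minimax detection boundary, with the sharp constant when the cyclic items are few and the exact limiting power when they are many. Under other smooth error distributions it attains the optimal rate. We also show that the fraction two thirds cannot be increased.
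\end{abstract}

\section{Introduction}\label{sec:intro}

Rankings of players, products and algorithms are often built by comparing two items at a time. Most methods for such paired comparison data (PCD) describe each item by one number, its merit, and thereby exclude cyclic preferences. This assumption is hardest to check in large studies, where most pairs never meet and the others meet once. Without replicates, a cyclic effect looks much like noise.

Consider items $\cV=\{1,\ldots,K\}$ and a comparison graph $\mathcal G=(\cV,\cE)$. On each edge $(i,j)\in\cE$, $i<j$, we observe one cardinal outcome
\begin{equation}\label{model}
Y_{ij}=\nu_{ij}+\epsilon_{ij},
\end{equation}
where the errors are independent and identically distributed (IID) with mean zero and variance $\sigma^2$. We put $Y_{ji}=-Y_{ij}$, $\nu_{ji}=-\nu_{ij}$ and $\nu_{ii}=0$. The preference profile $\bnu=(\nu_{ij})_{i<j}$ splits orthogonally as $\bnu_{\rm linear}+\cyc$ \citep{jiang}. The cyclic part has zero row sums. The linear part lies in the space $\mathcal L$ of profiles of the form
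\begin{equation}\label{LST}
\nu_{ij}=\mu_i-\mu_j .
\end{equation}
Linear stochastic transitivity is the hypothesis $H_0:\bnu\in\mathcal L$, and lack of fit (LOF) means that $\cyc\neq\boldsymbol 0$.

LOF tests for this model were developed by \citet{SD}. Their result for large sparse graphs, Theorem 3.3, concerns pairs that are compared independently with probability $p$. It assumes that violations of \eqref{LST} are confined to a \emph{known} set $\cU$ of $J=o(K)$ items, and that $p\ge c(\log J)^{1+\epsilon}/J$. They leave open both the case of unknown $\cU$ and the case where $J$ is proportional to $K$. Their statements on detectability concern their own statistics, not arbitrary tests.

Here we treat both open cases and find the best power that a test can have. Let $\tau$ denote the mean squared cyclic effect within $\cU$, in units of $\sigma^2$. Put $\kappa=\Var(\epsilon_{ij}^2)/\sigma^4$ and
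\begin{equation}\label{LamThe}
\Lambda_K=\frac{pJ\tau^2}{4\kappa\log(K/J)},\qquad
\Theta_K=\frac{pJ^3(1-J/K)\,\tau^2}{\sqrt2\,\kappa\,K^{3/2}} .
\end{equation}
Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Assuming $pK/\log K\to\infty$ and $\tau\to0$, we prove the following.
\begin{enumerate}
\item There is a test of asymptotic level $\alpha$ that uses no knowledge of $\cU$, $J$, $\sigma^2$ or the error distribution. If $\limsup J/K<2/3$, its power is at least $\Phi(\Theta_K-z_{1-\alpha})-o(1)$, and it tends to one when $\liminf\Lambda_K>1$ (Theorem \ref{thm:upper}).
\item This is optimal. If the errors are normal and $\limsup\Lambda_K<1$, no valid test has worst-case power above $\Phi(\Theta_K-z_{1-\alpha})+o(1)$. For other smooth error distributions the rate is optimal (Theorem \ref{thm:lower}).
\item The fraction $2/3$ is sharp. Above it, all valid tests can be powerless although $\Theta_K\to\infty$ (Proposition \ref{prop:23}).
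\item If $\cU$ is known, there is an asymptotically normal test statistic as soon as $pJ^2\to\infty$ (Theorem \ref{thm:known}). The comparisons within $\cU$ need not form a connected graph, or even contain a cycle.
\end{enumerate}

The closest work in method is that of \citet{ACV} on detecting a dense subgraph when the background density is unknown; see also \citet{BI}. We take from them the pairing of a degree variance statistic with a scan, the matching of the null to the average alternative, and the truncated second moment method. The two forms in \eqref{LamThe}, which cross near $J=K^{3/4}$, have counterparts there for $J=o(K)$. Their data are Bernoulli with a common elevated mean, and their conclusion is that tests are either asymptotically powerful or powerless. In our problem there are $K$ unrestricted nuisance merits, the effects have arbitrary signs and unequal sizes, the errors have only four moments, and we obtain the limiting power itself. \citet{OJBH} allow unequal effects in a submatrix, with known templates and standard normal noise, and obtain bounds that match up to logarithmic factors. Within the PCD literature, \citet{MS} test the Bradley--Terry model from repeated binary comparisons, \citet{CB} study circular triads in complete binary tournaments, and \citet{LL} test for the presence of a linear component rather than a cyclic one.

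Section \ref{sec:tests} constructs the tests and Section \ref{sec:limits} gives the lower bounds. Section \ref{sec:example} works out an example, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Appendix.

\section{Tests for LOF in sparse comparison graphs}\label{sec:tests}

Limits are taken as $K\to\infty$, and $p$, $J$, $\tau$ and $\bnu$ may depend on $K$.

\begin{condition}\label{c:err}
The errors are IID with mean zero and variance $\sigma^2>0$. Their distribution may change with $K$, provided that $(\epsilon_{12}/\sigma)^4$ is uniformly integrable and $\Var(\epsilon_{12}^2)/\sigma^4\to\kappa>0$.
\end{condition}

\begin{condition}\label{c:graph}
Each pair belongs to $\cE$ with probability $p$, independently of the other pairs and of the errors, and $pK/\log K\to\infty$.
\end{condition}

\begin{condition}\label{c:size}
$J\to\infty$ and $\limsup J/K<2/3$.
\end{condition}

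Condition \ref{c:err} holds for every fixed centered distribution with a finite fourth moment, unless $|\epsilon_{12}|$ is constant. Normal errors have $\kappa=2$. Condition \ref{c:graph} includes the complete graph. It is implied by the density assumption of \citet{SD}, because $(\log x)^{1+\epsilon}/x$ is eventually decreasing. The design parameter $p$ is taken to be known.

We say that $\bnu$ is \emph{localized} on $\cU$ if, for some merits, \eqref{LST} holds whenever $i\notin\cU$ or $j\notin\cU$. For $|\cU|=J$, let $\bnu_{J,\rm cyclic}$ be the cyclic part of the profile restricted to $\cU$, and put $\psi_J^2=\binom J2^{-1}\|\bnu_{J,\rm cyclic}\|^2$, as in \citet{SD}. Fix any constant $M>0$ and define
\[
\cA_K(J,\tau)=\big\{\bnu:\ \bnu\text{ is localized on some set of size }J,\ \ \psi_J^2\ge\tau\sigma^2,\ \ \|\cyc\|_\infty\le M\sigma\big\}.
\]
The merits are unrestricted, and $\mathcal L\subset\cA_K(J,0)$. The bound $M$ is not part of Theorem 3.3 of \citet{SD}, but a power guarantee on sparse graphs needs some such restriction. One cyclic triad with a huge coefficient makes $\psi_J^2$ arbitrarily large, yet it goes unobserved with probability $(1-p)^3$.

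On a sparse graph the merits are estimated imprecisely, so squared residuals are biased and correlated. We avoid this by multiplying residuals from independent fits, a device used for variance estimation by \citet{KSS}. Let
\[
\eta=\min\Big\{\frac15,\ (\log K)^{-1/4}+\Big(\frac{\log K}{pK}\Big)^{1/2}\Big\}.
\]
Assign each edge independently to one of four \emph{pilot} sets $\cE_1,\ldots,\cE_4$, with probability $\eta$ each, and otherwise to $\cE_0$. Since $\eta\to0$, the pilots use a vanishing share of the data. Let $\widehat\bmu^{(k)}$ be the minimum norm least squares estimator of the merits from $\cE_k$. For $e=(i,j)\in\cE_0$ put
\[
\widehat\epsilon^{(k)}_e=Y_{ij}-(\widehat\mu^{(k)}_i-\widehat\mu^{(k)}_j),\qquad
W_e=\widehat\epsilon^{(1)}_e\,\widehat\epsilon^{(2)}_e,\qquad
W'_e=\widehat\epsilon^{(3)}_e\,\widehat\epsilon^{(4)}_e .
\]
Under $H_0$, given connected pilot graphs, $W_e$ and $W'_{e'}$ have mean exactly $\sigma^2$ and are independent for $e\ne e'$.

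Let $n=|\cE_0|$ and let $d_i$ be the degree of item $i$ in $\cE_0$. Write $\cE_0(\cS)$ for the edges of $\cE_0$ with both ends in $\cS$, and $n_\cS$ for their number. Let $\overline W$ and $\overline W'$ be the averages over $\cE_0$, and $\widehat v=n^{-1}\sum_{e\in\cE_0}(W_e-\overline W)^2$. A statistic that is undefined is set to zero. We begin with a known set, for which we use
\[
Z_\cU=(\widehat v\,n_\cU)^{-1/2}\sum_{e\in\cE_0(\cU)}(W_e-\overline W).
\]

\begin{theorem}\label{thm:known}
Assume Conditions \ref{c:err} and \ref{c:graph}, $J=o(K)$ and $pJ^2\to\infty$. Let $\bnu\in\cA_K(J,0)$ be localized on $\cU$, where $|\cU|=J$, and put
\[
\vartheta_K=\Big\{\frac{p}{\kappa\binom J2}\Big\}^{1/2}\frac{\|\cyc\|^2}{\sigma^2}\ \ge\ \Big\{\frac{p\binom J2}{\kappa}\Big\}^{1/2}\frac{\psi_J^2}{\sigma^2}.
\]
If $\vartheta_K=O(1)$, then $Z_\cU-\vartheta_K\Rightarrow\cN(0,1)$. If $\vartheta_K\to\infty$, then $Z_\cU\xrightarrow{p}\infty$.
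\end{theorem}

The requirement $pJ^2\to\infty$ says only that the number of comparisons within $\cU$ diverges. It is enough because the merits of the items in $\cU$ are learned from their comparisons with all items.

\begin{remark}
The statistic of \citet{SD} needs a correction for degrees of freedom. Under $H_0$, with normal errors and $p=1$, the mean squared residual on $\cU$ has expectation $\sigma^2(1-2/J)$ and standard deviation $(2+o(1))\sigma^2/J$. The ratio in their Theorems 3.2 and 3.3 then tends to $\cN(-1,1)$. The products $W_e$ need no such correction, and our proofs do not use those theorems.
\end{remark}

Suppose now that $\cU$ is unknown. Let $r_i=\sum_j(\cyc)_{ij}^2$ be the \emph{cyclic energy} of item $i$, and let $\bar r$ be its average over the items. The common level of the $r_i$ is confounded with $\sigma^2$, but their spread is not. We measure it by
\[
Q_K=\sum_{i\in\cV}\ \sum_{\substack{e,e'\in\cE_0,\ e\neq e'\\ i\in e,\ i\in e'}}(W_e-\overline W)(W'_{e'}-\overline W'),\qquad
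Z_K=\frac{Q_K}{\widehat v\,\{2\sum_i d_i(d_i-1)\}^{1/2}},
\]
where the inner sum is over ordered pairs of edges.

\begin{theorem}\label{thm:row}
Assume Conditions \ref{c:err}--\ref{c:size}. Let $\bnu\in\cA_K(J,0)$ and put
\[
\theta_K(\bnu)=\frac{p\sum_i(r_i-\bar r)^2}{\sqrt2\,\kappa\,\sigma^4K^{3/2}} .
\]
If $\theta_K(\bnu)=O(1)$, then $Z_K-\theta_K(\bnu)\Rightarrow\cN(0,1)$. If $\theta_K(\bnu)\to\infty$, then $Z_K\xrightarrow{p}\infty$. Moreover, $\theta_K(\bnu)\ge(1-1/J)^2\,\Theta_K$ for all $\bnu\in\cA_K(J,\tau)$.
\end{theorem}

In particular, $Z_K$ is asymptotically standard normal under $H_0$. After the four fits it is computed in time proportional to $|\cE|$.

When the cyclic items are few, it is better to search for them. For $\cS\subset\cV$ define
\[
T_\cS=\max_{0\le\lambda\le1}\ \sum_{e\in\cE_0(\cS)}\log\Big\{1-\lambda+\lambda\,\frac{(\widehat\epsilon_e^{(1)})^2}{\overline W}\Big\},
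\]
with $T_\cS=0$ if $\overline W\le0$. This is a one-sided version of the empirical log-likelihood ratio for a mean \citep{owen}, applied to squared residuals. It has an exponential null tail even though the errors have only four moments. Our test $\phi_K^*$ rejects $H_0$ if $Z_K>z_{1-\alpha}$, or if
\begin{equation}\label{scan}
T_\cS>|\cS|\Big\{\log\frac K{|\cS|}+\sqrt{\log K}\Big\}\quad\text{for some nonempty $\cS$ with }n_\cS\le p|\cS|^2 .
\end{equation}
It does not depend on $\cU$, $J$, $\tau$, $M$ or the error distribution.

\begin{theorem}\label{thm:upper}
Assume Conditions \ref{c:err} and \ref{c:graph}. Under $H_0$, $\E\phi_K^*\to\alpha$. If also Condition \ref{c:size} holds and $\tau\to0$, then
\[
\inf_{\bnu\in\cA_K(J,\tau)}\E_{\bnu}\phi_K^*\ \ge\ \Phi(\Theta_K-z_{1-\alpha})-o(1),
\]
and this infimum tends to one whenever $\liminf\Lambda_K>1$.
\end{theorem}

The event \eqref{scan} has vanishing probability under $H_0$. Hence the level need not be divided between the two parts of the test, and adaptation to $J$ costs nothing in the limit.

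\section{Limits of detectability}\label{sec:limits}

Call a sequence of possibly randomized tests $\phi_K$ \emph{valid} if $\limsup\E\phi_K\le\alpha$ under $H_0$ for all errors satisfying Condition \ref{c:err}. A valid test may use $J$ and $\tau$. By Theorem \ref{thm:upper}, $\phi_K^*$ is valid.

\begin{theorem}\label{thm:lower}
Assume Conditions \ref{c:graph} and \ref{c:size}, let $0<\tau\to0$, and let $\phi_K$ be valid.
\begin{enumerate}
\item[(a)] If the errors are standard normal and $\limsup\Lambda_K<1$, then
\[
\inf_{\bnu\in\cA_K(J,\tau)}\E_{\bnu}\phi_K\ \le\ \Phi(\Theta_K-z_{1-\alpha})+o(1).
\]
When $p\sqrt K/\log K\to\infty$, this holds even if $\phi_K$ is required to keep its level only for normal errors, uniformly in their variance.
\item[(b)] Let the errors have a fixed positive density $f$ with mean zero, a finite fourth moment, and
\begin{equation}\label{smooth}
\int\frac{\{f(x+h)+f(x-h)-2f(x)\}^2}{f(x)}\,dx=O(h^4)\quad\text{as }h\to0 .
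\end{equation}
If $\Lambda_K\to0$ and $\Theta_K\to0$, then $\inf_{\bnu\in\cA_K(J,\tau)}\E_{\bnu}\phi_K\le\alpha+o(1)$.
\end{enumerate}
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:lower} together form our main result. Under normal errors, the best worst-case power of a valid test is
\[
\begin{cases}
\Phi(\Theta_K-z_{1-\alpha})+o(1)&\text{if }\limsup\Lambda_K<1,\\
1-o(1)&\text{if }\liminf\Lambda_K>1,
\end{cases}
\]
and $\phi_K^*$ attains it. Part (b) covers, for example, logistic errors and Student errors with more than four degrees of freedom. For all such errors the detection boundary is
\begin{equation}\label{rate}
\tau^2\asymp\min\Big\{\frac{\log(K/J)}{pJ},\ \frac{K^{3/2}}{pJ^3}\Big\},
\end{equation}
whenever the right side tends to zero.

The fraction in Condition \ref{c:size} comes from an identity. The items in $\cU$ may follow one set of merits among themselves and another against outsiders. If $w$ is the centered difference between the two, then
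\begin{equation}\label{contrast}
\frac1J\sum_{i\in\cU}r_i-\frac1{K-J}\sum_{i\notin\cU}r_i=(J-1)\psi_J^2+\Big(2-\frac{3J}K\Big)\|w\|^2 ;
\end{equation}
see Lemma \ref{lem:geom}. Below two thirds, this discrepancy can only make the items in $\cU$ stand out more. Above two thirds, it can cancel their excess energy. On sufficiently sparse graphs the cancellation defeats every test.

\begin{proposition}\label{prop:23}
Assume Condition \ref{c:graph}, standard normal errors and $\liminf J/K>2/3$. If $\tau>0$, $pK\tau\to0$ and $pK^{3/2}\tau^3\to0$, then every valid test satisfies $\inf_{\bnu\in\cA_K(J,\tau)}\E_{\bnu}\phi_K\le\alpha+o(1)$.
\end{proposition}

For example, take $p=K^{-3/4}$ and $\tau=K^{-1/3}$, and let $J/K$ have a limit in $(0,1)$. Then $\Theta_K\asymp K^{1/12}$. If the limit is below $2/3$, then $\phi_K^*$ is uniformly consistent. If it is above $2/3$, no valid test has worst-case power beyond its level. A related masking effect, by degree matching in block models, is described by \citet{JKTZ}.

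\section{Illustrative example}\label{sec:example}

Take normal errors, $J\sim K^a$ and $p=K^{-b}$, where $0<a<1$ and $0\le b<1$. Table \ref{tab} lists the critical values of $\tau$ given by our theorems. The setting of \citet{SD} is the part $b<a$ of the first row.

\begin{table}[ht]
\centering
\caption{Critical signal strength for normal errors, $J\sim K^a$ and $p=K^{-b}$.}\label{tab}
\begin{tabular}{llll}
\toprule
Set $\cU$ & Range & Critical $\tau$ & Statistic\\
\midrule
known & $b<2a$ & order $K^{b/2-a}$ & $Z_\cU$\\
unknown & $a<3/4$, $b<a$ & $\sqrt{8(1-a)\log K}\;K^{(b-a)/2}$ & $T_\cS$\\
unknown & $a\ge3/4$, $b<3a-3/2$ & order $K^{3/4+(b-3a)/2}$ & $Z_K$\\
\bottomrule
\end{tabular}
\end{table}

In the second row, the limiting minimax power jumps from $\alpha$ to one at the stated constant. In the third row it rises continuously, and equals $\Phi(x^2/\sqrt8-z_{1-\alpha})$ at $\tau=xK^{3/4+(b-3a)/2}$.

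Consider $a=0.9$ and $b=0.95$. Here $pJ\to0$, so with probability tending to one the comparisons within $\cU$ form a forest. Model \eqref{LST} fits a forest perfectly, and residuals from a fit on $\cU$ alone vanish even if $\cU$ is given. Nevertheless $Z_K$, which is not given $\cU$, is consistent as soon as $K^{1/8}\tau\to\infty$.

\section{Discussion}\label{sec:disc}

Localized LOF can be detected from unreplicated comparisons without knowing where it lies. The price is an increase in the detectable $\tau^2$ from order $1/(pJ^2)$ to \eqref{rate}. The assumption of a common error variance is essential for this. With one comparison per pair, cyclic effects with random signs cannot be told apart from extra noise on the same pairs.

Several questions remain. The search in \eqref{scan} takes exponential time, so for $J$ well below $K^{3/4}$ we do not know whether the boundary can be reached efficiently. The constants are shown to be optimal only for normal errors. We have not treated the window $\Lambda_K\to1$, graphs so sparse that the right side of \eqref{rate} does not vanish, or the form of the boundary beyond two thirds. Finally, the results are asymptotic. The pilot fraction and the slack $\sqrt{\log K}$ were chosen for the proofs, and their choice at moderate $K$ calls for a numerical study.

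\begin{thebibliography}{99}

\bibitem[Arias-Castro and Verzelen(2014)]{ACV}
Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. \emph{Ann. Statist.} 42, 940--969.

\bibitem[Butucea and Ingster(2013)]{BI}
Butucea, C. and Ingster, Y. I. (2013). Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli} 19, 2652--2688.

\bibitem[Chatterjee and Bhattacharya(2026)]{CB}
Chatterjee, S. and Bhattacharya, B. B. (2026). Transitivity in inhomogeneous random tournaments. arXiv:2606.02340.

\bibitem[Cover and Ordentlich(1996)]{CO}
Cover, T. M. and Ordentlich, E. (1996). Universal portfolios with side information. \emph{IEEE Trans. Inform. Theory} 42, 348--363.

\bibitem[de Jong(1987)]{dJ}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} 75, 261--277.

\bibitem[Hoeffding(1963)]{hoef}
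Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Janson(1995)]{janson}
Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. \emph{Combin. Probab. Comput.} 4, 369--405.

\bibitem[Jiang et al.(2011)]{jiang}
Jiang, X., Lim, L.-H., Yao, Y. and Ye, Y. (2011). Statistical ranking and combinatorial Hodge theory. \emph{Math. Program.} 127, 203--244.

\bibitem[Jin et al.(2023)]{JKTZ}
Jin, J., Ke, Z. T., Turner, P. and Zhang, A. R. (2023). Phase transition for detecting a small community in a large network. arXiv:2303.05024.

\bibitem[Kline et al.(2020)]{KSS}
Kline, P., Saggio, R. and S{\o}lvsten, M. (2020). Leave-out estimation of variance components. \emph{Econometrica} 88, 1859--1898.

\bibitem[Luo and Liu(2026)]{LL}
Luo, H. and Liu, Y. (2026). Likelihood-free significant rankability test through Hodge projection. arXiv:2611.35353.

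\bibitem[Makur and Singh(2024)]{MS}
Makur, A. and Singh, J. (2024). Minimax hypothesis testing for the Bradley--Terry--Luce model. arXiv:2410.08360.

\bibitem[Oren-Loberman et al.(2026)]{OJBH}
Oren-Loberman, M., Jerbi, D., Bendory, T. and Huleihel, W. (2026). Inhomogeneous submatrix detection. arXiv:2603.09602.

\bibitem[Owen(1988)]{owen}
Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.

\bibitem[Singh and Davidov(2026)]{SD}
Singh, R. and Davidov, O. (2026). Testing for lack of fit in paired comparison data. arXiv:2604.00426.

\bibitem[Tropp(2012)]{tropp}
Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.

\end{thebibliography}

\appendix

\section{Proofs}

By rescaling we take $\sigma=1$. Vectors are set in ordinary type, and $x\circ x'$ is the entrywise product. For matrices, $\|\cdot\|$ is the operator norm. The constant $C$ does not depend on $K$ or $\bnu$, and inequalities are asserted for large $K$. Write
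\[
\zeta=\cyc,\quad D=\sum_i(r_i-\bar r)^2,\quad y=p\|\zeta\|^2,\quad \rho=\frac JK,\quad d=pK,\quad q=\eta p,\quad \omega=\frac1{\eta^2d}.
\]
The choice of $\eta$ gives $\eta\to0$, $1/\eta\le\log K$, $\eta d/\log K\to\infty$ and $\omega\to0$. Lemmas \ref{lem:geom}--\ref{lem:W} assume Conditions \ref{c:err}--\ref{c:size} and that $\bnu\in\cA_K(J,0)$ is localized on $\cU$.

\begin{lemma}\label{lem:geom}
Identity \eqref{contrast} holds, and
\begin{gather*}
D\ge J(J-1)^2(1-\rho)\psi_J^4,\qquad 4\|\zeta\|^4/K\le\|r\|^2\le CD,\\
\binom J2\psi_J^2\le\|\zeta\|^2\le\frac1{1-\rho}\sum_{e\subset\cU}\zeta_e^2 .
\end{gather*}
\end{lemma}

\begin{proof}
After subtracting an element of $\mathcal L$, we may assume that $\bnu$ vanishes off the pairs in $\cU$. On these pairs write $\nu_{ij}=\delta_{ij}+w_i-w_j$, where $\delta=\bnu_{J,\rm cyclic}$ and $\sum_{i\in\cU}w_i=0$. Put $w_i=0$ outside $\cU$. Row $i$ of $\bnu$ sums to $Jw_i$, so $\bnu_{\rm linear}$ has merits $\rho w_i$. Hence
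\[
\zeta_{ij}=\delta_{ij}+(1-\rho)(w_i-w_j)\quad(i,j\in\cU),\qquad \zeta_{ij}=-\rho w_i\quad(i\in\cU,\ j\notin\cU),
\]
and $\zeta_{ij}=0$ if $i,j\notin\cU$. The sum of $\zeta_e^2$ over pairs inside $\cU$ is $\|\delta\|^2+(1-\rho)^2J\|w\|^2$. Over pairs with one end in $\cU$ it is $\rho(1-\rho)J\|w\|^2$. Thus $\|\zeta\|^2=\|\delta\|^2+(1-\rho)J\|w\|^2$, which gives the last claim. The left side of \eqref{contrast} equals
\[
\Delta=2\|\delta\|^2/J+\{2(1-\rho)^2+\rho(1-\rho)-\rho^2\}\|w\|^2=(J-1)\psi_J^2+(2-3\rho)\|w\|^2 .
\]
The total sum of squares $D$ is at least the between-group sum of squares $J(1-\rho)\Delta^2$. This gives the first claim. Also $J\Delta\ge(2-3\rho)\|\zeta\|^2$, so $\|\zeta\|^4\le CJD$. The second claim now follows from $\|r\|^2=D+4\|\zeta\|^4/K$.
\end{proof}

Let $B$ be the incidence matrix of the complete graph, so that $(B\mu)_{ij}=\mu_i-\mu_j$. Let $B_k$ consist of its rows in $\cE_k$, and let $N_k=B_k^\top B_k$ be the Laplacian. A vector multiplied by a matrix is first restricted to the appropriate edges.

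For $k=1,\ldots,4$, let $\mathcal H_k$ be the event that all eigenvalues of $N_k$ on $\boldsymbol 1^\perp$ lie in $[\eta d/2,2\eta d]$. On that space, $N_k$ has mean $\eta dI$ and is a sum of independent positive semidefinite matrices of norm at most $2$. For such a sum, the matrix Chernoff inequality \citep[Theorem 1.1]{tropp} gives $\PP(\mathcal H_k^c)\le2K\exp(-\eta d/16)\to0$. By the scalar Chernoff inequality, $d_i=(1+o(1))d$ uniformly in $i$ with probability tending to one. In that case $n=(1+o(1))Kd/2$ and $\|N_0\|\le3d$.

We work on the intersection of these events. The symbols $\E_*$, $\Var_*$ and $\Cov_*$ denote moments given $\cE_0,\ldots,\cE_4$. The merits cancel from the residuals, and on $\cE_0$ we have $\widehat\epsilon^{(k)}=x^k+\epsilon-a^k$, where
\[
a^k=B_0N_k^+B_k^\top\epsilon,\qquad u^k=\I(\mathcal H_k)N_k^+B_k^\top\zeta,\qquad b^k=Bu^k,\qquad x^k=\zeta-b^k .
\]
Superscripts on $a$, $b$, $u$ and $x$ label the pilots. The vectors $b^k$ and $x^k$ are defined on all pairs and are functions of $\cE_k$. Given the edge sets, $a^1,\ldots,a^4$ and $(\epsilon_e)_{e\in\cE_0}$ are independent and centered.

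\begin{lemma}\label{lem:pilot}
The matrix $\Sigma_k=\Cov_*(a^k)$ satisfies $\|\Sigma_k\|\le6/\eta$ and $(\Sigma_k)_{ee}\le4/(\eta d)$. Also $\E_*(a_e^k)^4\le C/(\eta d)^2$, and
\[
\E\|b^k\|^2\le\frac{8\|\zeta\|^2}{\eta d},\qquad \sum_{e\in\cE_0}(b_e^k)^2=O_p\Big(\frac y{\eta d}\Big),\qquad \|b^k\|_\infty\le C\log K .
\]
\end{lemma}

\begin{proof}
We have $\Sigma_k=B_0N_k^+B_0^\top$ and $\|N_k^+\|\le2/(\eta d)$, which give the first two bounds. The fourth moment of a linear combination of the errors is at most $C$ times its squared variance, which gives the third.

Put $\xi=B_k^\top\zeta$. The row sums of $\zeta$ vanish, so $\E\xi=0$ and $\E\|\xi\|^2\le2q\|\zeta\|^2$. Hence $\E\|u^k\|^2\le8q\|\zeta\|^2/(\eta d)^2$. Now use $\|b^k\|^2=K\|u^k\|^2$ and $\|B_0u^k\|^2\le3d\|u^k\|^2$.

On $\mathcal H_k$ all degrees in $\cE_k$ are at most $2\eta d$. Thus $P=I-N_k/(2\eta d)$ is a stochastic matrix, its norm on $\boldsymbol 1^\perp$ is at most $3/4$, and $\|\xi\|_\infty\le2M\eta d$. The last bound follows from $u^k=(2\eta d)^{-1}\sum_{j\ge0}P^j\xi$ and $\|P^j\xi\|_\infty\le\min\{1,\sqrt K(3/4)^j\}\|\xi\|_\infty$.
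\end{proof}

For a vector $v$ indexed by all pairs, let $v_+\in\mathbb R^K$ have entries $\sum_{e\ni i}|v_e|$. Put $z=\zeta\circ\zeta$, so that $z_+=r$. The next lemma shows that the pilot biases do not distort the cyclic energies, however unevenly $\zeta$ is spread.

\begin{lemma}\label{lem:bias}
Let $m=x^1\circ x^2$ and $m'=x^3\circ x^4$. Then $\|(m-z)_+\|$ and $\|(m'-z)_+\|$ are $o_p(\|r\|)$.
\end{lemma}

\begin{proof}
Put $\beta_{ki}=\sum_j(b^k_{ij})^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
\|(m-z)_+\|^2\le3\sum_i(r_i\beta_{1i}+r_i\beta_{2i}+\beta_{1i}\beta_{2i}).
\end{equation}

We first bound $\E\beta_{ki}$ by symmetry. It is a quadratic form in the antisymmetric array $\zeta$, invariant under relabelings of the items that fix $i$. Average its monomials over these relabelings and apply inclusion--exclusion. This writes it as a linear combination of sums of products of two entries of $\zeta$, in which each index is either $i$ or is summed freely over $\cV$. If a summation index occurs only once, the sum vanishes, since $\zeta$ has zero row sums. If it occurs twice in one factor, the sum vanishes too. Only $\sum_j\zeta_{ij}^2$ and $\sum_{j,l}\zeta_{jl}^2$ remain. Hence, for every cyclic $\zeta$,
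\[
\E\beta_{ki}=c_1r_i+c_2\|\zeta\|^2,
\]
where $c_1$ and $c_2$ depend on neither $i$ nor $\zeta$. Taking for $\zeta$ a single cyclic triad, first avoiding and then containing $i$, shows that $c_2\ge0$ and $2c_1+3c_2\ge0$. Summing over $i$ and using Lemma \ref{lem:pilot} gives $2c_1+Kc_2\le16/(\eta d)$. So $c_1\le8/(\eta d)$ and $(K-3)c_2\le16/(\eta d)$, and therefore
\[
\E\beta_{ki}\le C(r_i+\bar r)/(\eta d).
\]
The first two sums in \eqref{CS} thus have expectation at most $C\|r\|^2/(\eta d)$.

For the third sum, let $\widetilde\beta_{ki}=\beta_{ki}\,\I\{\sum_l\beta_{kl}\le\|\zeta\|^2(\eta d)^{-3/4}\}$. By Markov's inequality the indicator equals one with probability tending to one. The pairs $(\I(e\in\cE_1),\I(e\in\cE_2))$ are independent across $e$, and each has correlation $-q/(1-q)$. Expanding in products of standardized indicators therefore gives $|\Cov(\widetilde\beta_{1i},\widetilde\beta_{2i})|\le2q\Var(\widetilde\beta_{1i})$. Hence
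\[
\E\sum_i\widetilde\beta_{1i}\widetilde\beta_{2i}\le\sum_i(\E\beta_{1i})^2+2q\,\E\Big(\sum_i\widetilde\beta_{1i}\Big)^2\le\frac{C\|r\|^2}{(\eta d)^2}+\frac{2q\|\zeta\|^4}{(\eta d)^{3/2}} .
\]
Since $4q\|\zeta\|^4\le\eta d\|r\|^2$, the right side is $o(\|r\|^2)$. The proof for $m'$ is the same.
\end{proof}

On $\cE_0$ we can now write $W=\boldsymbol 1+m+\chi+F+G$, where $\chi_e=\epsilon_e^2-1$ and
\[
F=a^1\circ a^2-x^1\circ a^2-x^2\circ a^1,\qquad G=\epsilon\circ(x^1+x^2-a^1-a^2).
\]
Likewise $W'=\boldsymbol 1+m'+\chi+F'+G'$, with pilots 3 and 4. Put $g_e=\eta^{-1}\sum_{k=1}^4(x_e^k)^2$. Then $|m_e|\le g_e$, and Lemma \ref{lem:pilot} gives
\begin{equation}\label{g}
\max_eg_e\le C\log^3K,\qquad\sum_{e\in\cE_0}g_e=O_p(y/\eta).
\end{equation}

\begin{lemma}\label{lem:W}
Given the edge sets, $F$, $G$, $F'$ and $G'$ are centered, and their covariance matrices are at most $C\diag(\omega+g_e)$ in the positive semidefinite order. Moreover,
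\[
\overline W=1+O_p(y/n+n^{-1/2}),\qquad \widehat v^{1/2}=\kappa^{1/2}+o_p(1)+O_p\big(\sqrt{y/n}\,\log^2K\big).
\]
\end{lemma}

\begin{proof}
The matrix $\Cov_*(G)$ is diagonal, with entries $(x_e^1+x_e^2)^2+(\Sigma_1+\Sigma_2)_{ee}$. The three terms of $F$ are uncorrelated, so
\begin{equation}\label{covF}
\Cov_*(F)=\Sigma_1\circ\Sigma_2+\diag(x^1)\Sigma_2\diag(x^1)+\diag(x^2)\Sigma_1\diag(x^2).
\end{equation}
By the Schur product theorem, $\Sigma_1\circ\Sigma_2\preceq\|\Sigma_2\|\,(\Sigma_1\circ I)\preceq24\omega I$. The first claim follows from Lemma \ref{lem:pilot}.

Next, $\sum_{\cE_0}|m_e|=O_p(y)$ and $\Var_*(\overline W)=O_p\{1/n+y/(\eta n^2)\}$. Since $y/\eta\le y^2+\eta^{-2}\le y^2+n$, the claim on $\overline W$ follows.

Finally, the sample variance of the $\chi_e$ tends to $\kappa$ in probability, by uniform integrability. By the triangle inequality, its square root differs from $\widehat v^{1/2}$ by at most the square root of $n^{-1}\sum_{\cE_0}(m_e+F_e+G_e)^2$. This average has conditional mean at most $C\omega+Cn^{-1}\sum_{\cE_0}(g_e+g_e^2)$. Now apply \eqref{g}.
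\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:known}}

\begin{proof}
Let $n_J=p\binom J2$, so that $n_\cU/n_J\xrightarrow{p}1$ and $\vartheta_K=y/\sqrt{\kappa n_J}$. The inequality in the theorem is part of Lemma \ref{lem:geom}. Write $\sum_\cU$ for a sum over $\cE_0(\cU)$. Since $\rho\to0$, that lemma and Chebyshev's inequality give
\begin{equation}\label{inU}
\textstyle\sum_\cU\zeta_e^2=(1+o(1))y+O_p(\sqrt y).
\end{equation}
By Lemma \ref{lem:pilot} and the Cauchy--Schwarz inequality, $\sum_\cU(m_e-\zeta_e^2)=o_p(y)$.

The block of $\Sigma_k$ indexed by $\cE_0(\cU)$ has norm at most $6/\eta$ and trace at most $4n_\cU/(\eta d)$. Its norm is therefore at most their geometric mean, $(24\omega n_\cU)^{1/2}$. By \eqref{covF} and the formula for $\Cov_*(G)$,
\[
\textstyle\Var_*\big\{\sum_\cU(F_e+G_e)\big\}=O_p\big(\omega n_J+y\sqrt{\omega n_J}+y\big)=o_p(n_J+y^2).
\]
Lemma \ref{lem:W} gives $n_\cU(\overline W-1)=O_p(\rho^2y+\rho\sqrt{n_J})$. Altogether,
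\[
\textstyle\sum_\cU(W_e-\overline W)=y+\sum_\cU\chi_e+o_p(y+\sqrt{n_J}).
\]
By Lindeberg's theorem, $\sum_\cU\chi_e/\sqrt{\kappa n_J}\Rightarrow\cN(0,1)$. Also $y/n\le C\vartheta_KK^{-1/2}$, so $\widehat v^{1/2}=\kappa^{1/2}+o_p\{(1+\vartheta_K)^{1/2}\}$. Both assertions follow.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:row}}

\begin{proof}
The last assertion is the first inequality of Lemma \ref{lem:geom}. For the others, put $s=d\sqrt K$ and $s_*=s+p^2D=s\{1+\sqrt2\kappa\theta_K(\bnu)\}$. Lemma \ref{lem:geom} and $\sqrt K\le s\le K^{3/2}$ give
\begin{equation}\label{scales}
\begin{gathered}
p^2\|r\|^2\le Cs_*,\qquad y\le C\sqrt{Ks_*},\qquad d\le K^{-1/2}s_*,\\
dy\le CK^{-1/4}s_*^2,\qquad py\le CK^{-1/4}s_*,\qquad y/n\le CK^{-1/4}(s_*/s)^{1/2}.
\end{gathered}
\end{equation}

Let $H$ be the matrix indexed by $\cE_0$ with $H_{ee'}=1$ if $e\ne e'$ share an item, and $H_{ee'}=0$ otherwise. Let $\Pi=I-\boldsymbol 1\boldsymbol 1^\top/n$ and $A=\Pi H\Pi$. All row sums of $H$ are $(2+o(1))d$. Hence, uniformly in $e$ and $e'$,
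\begin{equation}\label{A}
A_{ee'}=H_{ee'}-\frac{4+o(1)}K,\qquad\sum_{e'}A_{ee'}^2\le Cd .
\end{equation}
With $V=\chi+F+G$ and $V'=\chi+F'+G'$, we have $Q_K=W^\top AW'=(m+V)^\top A(m'+V')$. We show in three steps that
\begin{equation}\label{expansion}
Q_K=p^2D+\chi^\top H\chi+o_p(s_*).
\end{equation}

\emph{Step 1: the term $m^\top Am'$.} Given the pilot sets, pairs enter $\cE_0$ independently, with probabilities at most $p$. Let $v$ and $v'$ be vectors on all pairs that are functions of the pilot sets. Markov's inequality gives
\begin{equation}\label{first}
|v|^\top H|v'|=O_p(p^2\|v_+\|\|v'_+\|),\qquad\sum_{e\in\cE_0}|v_e|=O_p(p\sqrt K\|v_+\|).
\end{equation}
By \eqref{A}, then, $v^\top Av'=O_p(p^2\|v_+\|\|v'_+\|)$. So Lemma \ref{lem:bias} yields $m^\top Am'=z^\top Az+o_p(s_*)$.

We have $\sum_{\cE_0}z_e=(1-4\eta)y+O_p(\sqrt y)=y+o_p(\sqrt{Ks_*})$. Since $z\ge0$, \eqref{A} and \eqref{scales} give $z^\top Az=z^\top Hz-4y^2/K+o_p(s_*)$. Next, because $p^2\sum_e\zeta_e^4\le Cpy$,
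\[
\E(z^\top Hz)=(1-4\eta)^2p^2\Big(\|r\|^2-2\sum_e\zeta_e^4\Big)=p^2\|r\|^2+o(s_*).
\]
Split $z^\top Hz$ into its parts of degree one and two in the centered indicators of $\cE_0$. As $z$ is bounded, this gives
\[
\Var(z^\top Hz)\le Cp^3\sum_{i<j}(r_i+r_j)^2+Cp^2\|r\|^2\le Cds_*=o(s_*^2).
\]
Finally $p^2\|r\|^2-4y^2/K=p^2D$. Hence $m^\top Am'=p^2D+o_p(s_*)$.

\emph{Step 2: the cross terms.} Let $\widetilde m_i=\sum_{e\in\cE_0,\,e\ni i}|m_e|$. By \eqref{A}, the entry of $Am$ at $(i,j)$ is at most $\widetilde m_i+\widetilde m_j+CK^{-1}\sum_l\widetilde m_l$ in absolute value. Using \eqref{first}, Lemma \ref{lem:bias} and \eqref{g},
\[
\|Am\|^2\le Cd\sum_i\widetilde m_i^2=Cd\Big(|m|^\top H|m|+2\sum_{e\in\cE_0}m_e^2\Big)=O_p(ds_*+dy\log^4K).
\]
By Lemma \ref{lem:W}, $\|\Cov_*(V')\|\le C\log^3K$. So $\E_*(m^\top AV')^2=o_p(s_*^2)$ by \eqref{scales}. The same holds for $V^\top Am'$.

\emph{Step 3: the term $V^\top AV'$.} We have
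\[
V^\top AV'-\chi^\top A\chi=F^\top AV'+(\chi+G)^\top AF'+G^\top A(\chi+G')+\chi^\top AG' .
\]
In each of the first two terms, the two vectors are conditionally independent and centered. For such vectors, $\E_*(X^\top AX')^2=\tr\{\Cov_*(X)A\Cov_*(X')A\}$. By Lemma \ref{lem:W}, \eqref{g}, \eqref{scales} and \eqref{A}, this is at most
\begin{equation}\label{bil}
C\sum_{e,e'}A_{ee'}^2(\omega+g_e)(1+g_{e'})=O_p(\omega s^2+dy\log^4K)=o_p(s_*^2).
\end{equation}

Consider the third term. Given also the pilot errors, the pairs $(G_e,\chi_e+G'_e)$ are centered and independent across $e$. So off-diagonal summands that belong to different unordered pairs $\{e,e'\}$ are orthogonal. Moreover, for $e\neq e'$, the variables $G_e$ and $\chi_{e'}+G'_{e'}$ are independent given the edge sets. The off-diagonal part therefore also has second moment bounded by \eqref{bil}. Since $|A_{ee}|\le C/K$, the diagonal part has conditional mean absolute value at most $Cd\log^3K=o(s)$. The fourth term is handled in the same way.

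Lastly, the entries of $A-H$ are $O(1/K)$. Treating diagonal and off-diagonal parts as above gives $\chi^\top(A-H)\chi=O_p(n/K)=o_p(s)$. This proves \eqref{expansion}.

\emph{Conclusion.} We use the following case of Theorem 5.2 of \citet{dJ}. Let $X$ have independent standardized entries with uniformly integrable squares, and let $H$ be symmetric with zero diagonal and $\|H\|^2/\tr(H^2)\to0$. Then $X^\top HX/\{2\tr(H^2)\}^{1/2}\Rightarrow\cN(0,1)$.

Here $\|H\|\le Cd$ and $\tr(H^2)=\sum_id_i(d_i-1)=(1+o(1))s^2$. Conditioning on the edge sets, we get $\chi^\top H\chi/(\sqrt2\kappa s)\Rightarrow\cN(0,1)$. By Lemma \ref{lem:W} and \eqref{scales}, $\widehat v=\kappa+o_p\{(1+\theta_K(\bnu))^{1/2}\}$. Both assertions now follow from \eqref{expansion}.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Apply Theorem \ref{thm:row} along subsequences on which $\theta_K(\bnu)$ is bounded or diverges. This gives, for every real $x$,
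\begin{equation}\label{dominate}
\inf_{\bnu\in\cA_K(J,\tau)}\PP_{\bnu}(Z_K>x)\ge\Phi(\Theta_K-x)-o(1).
\end{equation}
The theorem also gives $Z_K\Rightarrow\cN(0,1)$ under $H_0$. It remains to study \eqref{scan}.

\emph{Under $H_0$.} Here $\widehat\epsilon^{(1)}=\epsilon-a^1$. Put $\ell=(\log K)^{1/3}$ and $\delta=\ell/(\sqrt pK)$, so that $\delta\to0$ and $\eta\ell\to\infty$. By Lemmas \ref{lem:pilot} and \ref{lem:W}, with probability tending to one,
\[
\overline W\ge1-\delta\qquad\text{and}\qquad\sum_{e\in\cE_0}(a_e^1)^4\le\ell^2/p .
\]
On the first event, $\exp(T_\cS)\le\max_\lambda P_\cS(\lambda)$, where
\[
P_\cS(\lambda)=\prod_{e\in\cE_0(\cS)}\Big\{1-\lambda+\lambda\,\frac{(\epsilon_e-a^1_e)^2}{1-\delta}\Big\}.
\]
This is a nonnegative combination of the functions $\lambda^l(1-\lambda)^{n_\cS-l}$. Each is at most $\binom{n_\cS}l^{-1}$, which equals $n_\cS+1$ times its integral over $[0,1]$. Thus, as in \citet{CO},
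\[
\max_\lambda P_\cS(\lambda)\le(n_\cS+1)\int_0^1P_\cS(\lambda)\,d\lambda .
\]

Condition on edge sets and pilot errors for which the second event holds. If $|\cS|=j$ and $n_\cS\le pj^2$, then $n_\cS\delta\le j\ell$, and $\sum_{\cE_0(\cS)}(a_e^1)^2\le j\ell$ by the Cauchy--Schwarz inequality. So the conditional mean of $P_\cS(\lambda)$ is
\[
\prod_{e\in\cE_0(\cS)}\Big\{1+\lambda\,\frac{(a_e^1)^2+\delta}{1-\delta}\Big\}\le\exp(4j\ell).
\]
Now use Markov's inequality, $n_\cS+1\le\mathrm e^j$ and $\binom Kj\le(\mathrm eK/j)^j$. The probability of \eqref{scan} is at most
\[
o(1)+\sum_{j\ge1}\exp\{j(2+4\ell-\sqrt{\log K})\}\to0 .
\]

\emph{Under the alternative.} Let $\liminf\Lambda_K>1$ and take any sequence $\bnu\in\cA_K(J,\tau)$. By \eqref{dominate} and a subsequence argument, we may assume $\Theta_K=O(1)$. Since
\[
\Theta_K/\Lambda_K=2\sqrt2(1-\rho)J^2K^{-3/2}\log(K/J),
\]
we then have $J=O(K^{3/4})$. Hence $\log(K/J)\ge\frac15\log K$ and $pJ\tau^2\to\infty$. In particular, $d\ge K^{1/4}$ and $\tau\ge d^{-1/2}$.

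Keep the notation $n_J$ and $\sum_\cU$ from the proof of Theorem \ref{thm:known}. We have $y\ge n_J\tau$ and $n_J\tau^2\to\infty$. Also $n_\cU=(1+o_p(1))n_J$, so $n_\cU\le pJ^2$ with probability tending to one.

Write $\widehat\epsilon^{(1)}=\epsilon+h$, where $h=\zeta-b^1-a^1$. By Lemma \ref{lem:pilot},
\[
\textstyle\sum_\cU\{(b_e^1)^2+(b_e^1)^4+(a_e^1)^2+(a_e^1)^4\}=O_p\big\{(y\log^2K+n_J)/(\eta d)\big\}=o_p(y),
\]
because $\tau\eta d\ge\omega^{-1/2}\to\infty$. With \eqref{inU}, this gives $\sum_\cU h_e^2=(1+o_p(1))y$ and $\sum_\cU h_e^4=O_p(y)$. The vector $h$ is independent of the errors on $\cE_0$. So $R_e=(\widehat\epsilon_e^{(1)})^2-1=\chi_e+2h_e\epsilon_e+h_e^2$ satisfies
\[
\textstyle\sum_\cU R_e=\sum_\cU h_e^2+O_p(\sqrt{n_J+y})=(1+o_p(1))y,\qquad\sum_\cU(R_e-\chi_e)^2=O_p(y).
\]
As $n_J\le y/\tau$ and $\tau\to0$, it follows that $\sum_\cU R_e^2=\kappa n_J+o_p(y/\tau)$.

By Lemma \ref{lem:W}, $\overline W=1+o_p(y/n_J)$, and $y=O(n_J)$ by Lemma \ref{lem:geom}. Hence $X_e=(\widehat\epsilon_e^{(1)})^2/\overline W-1$ also satisfies
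\[
\textstyle\sum_\cU X_e=(1+o_p(1))y,\qquad\sum_\cU X_e^2=\kappa n_J+o_p(y/\tau).
\]
Take $\lambda=\tau/\kappa$. Since $X_e\ge-1$, we have $\log(1+\lambda X_e)\ge\lambda X_e-\lambda^2X_e^2/\{2(1-\lambda)^2\}$. Therefore
\[
T_\cU\ge(1-o_p(1))\frac{\tau y}\kappa-\frac{n_J\tau^2}{2\kappa}\ge(1-o_p(1))\frac{n_J\tau^2}{2\kappa}=(1-o_p(1))\,\Lambda_KJ\log\frac KJ .
\]
Since $\sqrt{\log K}=o(\log(K/J))$, the set $\cS=\cU$ satisfies \eqref{scan} with probability tending to one.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:lower}}

We need a lemma on the overlap of two random sets.

\begin{lemma}\label{lem:overlap}
Assume Condition \ref{c:size}. Let $X$ be the size of the intersection of two independent uniform $J$-subsets of $\cV$, and let $k_0=\E X=J^2/K$. Let $0<c\to0$ with $c(1-\rho)k_0^{3/2}/\sqrt2\to\theta<\infty$, and put $\Upsilon=c\{\binom X2-\E\binom X2\}$. Suppose that for each large $K$ the number $k_1$ satisfies $k_1\le\mathrm e^2k_0$ or $ck_1\le\log(k_1/k_0)-1$. Then
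\[
\limsup\E\{\exp(\Upsilon)\,\I(X\le k_1)\}\le\exp(\theta^2).
\]
\end{lemma}

\begin{proof}
Put $b=ck_0$. Then $b^2k_0=O(1)$ and $b^3=cb^2k_0\to0$. We have $\Var X=k_0(1-\rho)^2K/(K-1)$ and
\[
\Upsilon=c(k_0-\tfrac12)(X-k_0)+\tfrac c2\{(X-k_0)^2-\Var X\}.
\]
The second term is $O_p(b)$, and the variance of the first tends to $2\theta^2$. If $\theta>0$, then $\Var X\to\infty$, so the hypergeometric variable $X$ is asymptotically normal. Hence $\Upsilon\Rightarrow\cN(0,2\theta^2)$ in all cases. It remains to prove uniform integrability.

By Jensen's inequality, $\Upsilon\le c\max(X^2-k_0^2,0)/2$. For $u\ge1$ we have $\PP(X\ge uk_0)\le\exp\{-k_0h(u)\}$, where $h(u)=u\log u-u+1$ \citep{hoef}. We claim that
\[
k_0b(u^2-1)\le k_0h(u)+C\qquad(1\le u\le k_1/k_0).
\]
For $u\le\mathrm e^2$, this follows from $h(u)\ge(u-1)^2/(2\mathrm e^2)$ and $b^2k_0=O(1)$. On $[\mathrm e^2,k_1/k_0]$, the inequality $bu\le\log u-1$ holds at both ends, and so throughout by concavity. It gives $bu^2\le h(u)$, which proves the claim. Consequently $\PP(\Upsilon>x,\,X\le k_1)\le\exp(C-2x)$ for all $x>0$, as required.
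\end{proof}

We also use the Hermite expansion of normal location mixtures. Let $\varphi$ be the standard normal density. If two such mixtures $f'$ and $f''$ have mixing distributions with moments $m'_l$ and $m''_l$, then
\begin{equation}\label{hermite}
\int\frac{(f'-f'')^2}\varphi=\sum_{l\ge1}\frac{(m'_l-m''_l)^2}{l!}.
\end{equation}
We apply this only to mixing distributions that are bounded, or normal with small variance.

\begin{proof}[Proof of the theorem]
It suffices to argue along subsequences. If $\Theta_K\to\infty$ there is nothing to prove, so let $\Theta_K\to\theta<\infty$. Let $f$ be the error density, with $f=\varphi$ in part (a).

\emph{Step 1: a prior and a matched null.} Put $t=\tau(1+J^{-1/2})$. Draw $\cU$ uniformly among the $J$-subsets. Let $\nu_e=\pm\sqrt t$, with independent fair signs, for $e\subset\cU$, and let $\nu_e=0$ otherwise. Then $\|\cyc\|_\infty\le3\sqrt t$. The linear part of the profile on $\cU$ has expected squared norm $t(J-1)$, so $\psi_J^2=t\{1-O_p(1/J)\}$. Thus $\bnu\in\cA_K(J,\tau)$ with probability tending to one. It is enough to bound $\E_1\phi_K$, where $\PP_1$ is the resulting distribution of the data.

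Put
\[
f_1(x)=\tfrac12\{f(x-\sqrt t)+f(x+\sqrt t)\},\qquad\gamma=\tbinom J2\big/\tbinom K2,\qquad\bar f=\gamma f_1+(1-\gamma)f .
\]
Let $\PP_0$ be the distribution with $\bnu=\boldsymbol 0$ and error density $\bar f$. It satisfies Condition \ref{c:err}, so $\limsup\E_0\phi_K\le\alpha$. Auxiliary randomization is included in the sample space and does not affect likelihood ratios.

Let $\Delta_e=\I(e\in\cE)\{f_1(Y_e)-f(Y_e)\}/\bar f(Y_e)$. Under $\PP_0$ these variables are IID over all pairs, with mean zero and variance $c=p\int(f_1-f)^2/\bar f$. The likelihood ratio $L=d\PP_1/d\PP_0$ is the average over $\cU$ of
\[
L_\cU=\prod_e\big[1+\{\I(e\subset\cU)-\gamma\}\Delta_e\big].
\]
With $X=|\cU\cap\cU'|$ we have $\E\binom X2=\gamma\binom J2$, and so
\begin{equation}\label{second}
\E_0(L_\cU L_{\cU'})=\prod_e\big[1+c\{\I(e\subset\cU)-\gamma\}\{\I(e\subset\cU')-\gamma\}\big]\le\exp(\Upsilon).
\end{equation}

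In part (b), $\bar f\ge f/2$ and \eqref{smooth} give $c\le Cp\tau^2$. Thus $cJ\le\frac12\log(K/J)$ eventually, and Lemma \ref{lem:overlap} applies with $k_1=J$ and $\theta=0$. Hence $\E_0L^2\to1$ and $\E_0|L-1|\to0$, which proves (b).

\emph{Step 2: truncation.} From now on $f=\varphi$. Then $f_1(x)/f(x)=\mathrm e^{-t/2}\cosh(\sqrt t\,x)$, so $\bar f/f$ and $f_1/\bar f$ are both at least $\mathrm e^{-t/2}$. Hence
\[
c\le p\,\mathrm e^{t/2}(\cosh t-1)=(1+o(1))p\tau^2/2 .
\]
Since $\kappa=2$, this gives $cJ\le(4+o(1))\Lambda_K\log(K/J)$. Along a further subsequence, $c(1-\rho)k_0^{3/2}/\sqrt2$ has a limit, which is at most $\theta$. We construct $\widetilde L$ such that
\begin{equation}\label{trunc}
0\le\widetilde L\le L,\qquad\E_0\widetilde L\to1,\qquad\limsup\E_0\widetilde L^2\le\exp(\theta^2).
\end{equation}

If $cJ\le\frac12\log(K/J)$, take $\widetilde L=L$ and apply Lemma \ref{lem:overlap} with $k_1=J$. Otherwise, $cJ=O(K^{3/2}/J^2)$ forces $J=O(K^{3/4})$, and hence $cJ\to\infty$. Fix $\varepsilon\in(0,1)$ with $(1+4\varepsilon)\limsup\Lambda_K<1-\varepsilon$. Put $\ell_e=1+(1-\gamma)\Delta_e$, so that $\ell_e\ge\mathrm e^{-t/2}$. Let $\Gamma_\cU$ be the event that
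\[
\sum_{e\subset\cS}\log\ell_e\le(1+3\varepsilon)\frac c2\binom{|\cS|}2\quad\text{for all }\cS\subset\cU\text{ with }|\cS|>J/5 ,
\]
and let $\widetilde L$ be the average of $L_\cU\I(\Gamma_\cU)$.

By Taylor's theorem, $\E_0\ell_e^{1+\varepsilon}\le1+\varepsilon(1+\varepsilon)\mathrm e^{t/2}c/2$. Apply Markov's inequality to $\prod_{e\subset\cS}\ell_e^\varepsilon$ under the measure $L_\cU\,d\PP_0$. Each $\cS$ violates its bound with probability at most $\exp\{-\varepsilon^2c\binom{|\cS|}2/2\}$. There are at most $2^J$ such sets and $cJ\to\infty$, so $\E_0\widetilde L\to1$.

Overlaps $X\le J/5$ contribute at most $\exp(\theta^2)+o(1)$ to $\E_0\widetilde L^2$. This follows from \eqref{second} and Lemma \ref{lem:overlap} with $k_1=J/5$, because $cJ/5\le\frac45\log(K/J)\le\log\{K/(5J)\}-1$.

Now let $\cS=\cU\cap\cU'$ have size $k>J/5$. The product $L_\cU L_{\cU'}$ contains the factor $\prod_{e\subset\cS}\ell_e$ twice. Bound one copy by the definition of $\Gamma_\cU$. The other copy has mean one, and each pair outside $\cS$ contributes an independent factor of mean at most $1+c\gamma^2$. As $\gamma\to0$,
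\[
\E_0\{L_\cU L_{\cU'}\I(\Gamma_\cU)\}\le\exp\Big\{(1+3\varepsilon)\frac{cJk}4+c\gamma\binom J2\Big\}\le\exp\Big\{(1+4\varepsilon)\frac{cJk}4\Big\}\le\rho^{-(1-\varepsilon)k}.
\]
Also $\PP(X=k)\le\binom Jk\rho^k\le(5\mathrm e\rho)^k$. These overlaps therefore contribute at most $\sum_{k>J/5}(5\mathrm e\rho^\varepsilon)^k\to0$. This proves \eqref{trunc}.

\emph{Step 3: the limiting power.} We show that $Z_K$ accounts for the whole second moment, in the spirit of \citet{janson}. Let $\xi$ be standard normal, $g(x)=\exp(\theta x-\theta^2/2)$ and $g_T=\min(g,T)$. Under $\PP_0$, $Z_K\Rightarrow\xi$ by Theorem \ref{thm:row}. The function $g_T$ is bounded, continuous and nondecreasing. So \eqref{dominate} and $\E_0|L-\widetilde L|\to0$ give
\[
\liminf\E_0\{\widetilde L\,g_T(Z_K)\}=\liminf\E_1g_T(Z_K)\ge\E g_T(\xi+\theta)=\E\{g(\xi)g_T(\xi)\}.
\]
Since $\E g(\xi)^2=\exp(\theta^2)$, expanding the square and using \eqref{trunc} yields
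\[
\limsup\E_0\{\widetilde L-g_T(Z_K)\}^2\le\E\{g(\xi)-g_T(\xi)\}^2=:\delta_T^2 .
\]
Put $g_0=g(z_{1-\alpha})$. As $0\le\phi_K\le1$, we have $\phi_Kg_T(Z_K)\le g_0\phi_K+\max\{g_T(Z_K)-g_0,0\}$. Hence
\[
\limsup\E_1\phi_K\le g_0\alpha+\E\max\{g(\xi)-g_0,0\}+\delta_T=\Phi(\theta-z_{1-\alpha})+\delta_T .
\]
Letting $T\to\infty$ proves the bound in (a).

\emph{Step 4: tests that assume normality.} The density $\bar f$ and the $\cN(0,1+\gamma t)$ density are normal location mixtures whose mixing moments agree up to order three. By \eqref{hermite} and $\bar f\ge\varphi/2$, their squared Hellinger distance is $O(\gamma^2t^4)$. For the full data it is therefore
\[
O(pJ^4\tau^4/K^2)=O\{\Lambda_K\Theta_K\log K/(p\sqrt K)\}.
\]
This tends to zero if $p\sqrt K/\log K\to\infty$. A test that keeps its level for normal errors then satisfies $\limsup\E_0\phi_K\le\alpha$, which was our only use of validity.
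\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:23}}

\begin{proof}
Fix $\varrho$ with $2/3<\varrho<\liminf J/K$ and put $t=3\tau/(3\varrho-2)$, so that $t\to0$. Give the items IID labels $l_i$, equal to $1$ or $-1$ with probability $\varrho/2$ each and to $0$ otherwise. With independent fair signs $\xi_{ij}$, set for $i<j$
\[
\nu_{ij}=\sqrt t\,\big\{l_i(l_j^2-\varrho)-l_j(l_i^2-\varrho)+\sqrt{3\varrho-2}\;l_i^2l_j^2\,\xi_{ij}\big\}.
\]
If $l_il_j=0$, then \eqref{LST} holds with $\mu_i=-\sqrt t\varrho l_i$. So $\bnu$ is localized on every set containing $\cU'=\{i:l_i\ne0\}$, and $|\cU'|=(\varrho+o_p(1))K$. On $\cU'$ the first two terms together are linear. The cyclic part there has squared norm $(1+o_p(1))\,3\tau\varrho^2\binom K2$, and enlarging the set cannot decrease it. Since $3\varrho^2>1$ and $\|\cyc\|_\infty=O(\sqrt t)$, we have $\bnu\in\cA_K(J,\tau)$ with probability tending to one.

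Given $l_i=a$, the variable $\nu_{ij}$ has mean zero and second moment
\[
t\{a^2\varrho(1-\varrho)+\varrho(a^2-\varrho)^2+(3\varrho-2)\varrho a^2\}=t\varrho^3,\qquad a\in\{-1,0,1\}.
\]
Let $f_{ab}$ be the density of $Y_{ij}$ given $(l_i,l_j)=(a,b)$. Let $f_a$ be its average over $b$, and $\bar f$ its average over both labels. Then $f_{ba}(x)=f_{ab}(-x)$. So $\bar f$ is a symmetric normal location mixture with shifts $O(\sqrt t)$, and $\bar f\ge\varphi/2$. The first two mixing moments of $f_a$ do not depend on $a$. Hence \eqref{hermite} gives
\[
\int(f_{ab}-\bar f)^2/\bar f=O(t),\qquad\int(f_a-\bar f)^2/\bar f=O(t^3).
\]

Let $\PP_0$ have $\bnu=\boldsymbol 0$ and error density $\bar f$, which satisfies Condition \ref{c:err}. Let $L$ be the likelihood ratio of the mixture over our prior with respect to $\PP_0$. Take an independent copy $(l_i')$ of the labels, put $X_i=(l_i,l_i')$, and define the symmetric $9\times9$ matrix
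\[
h\big((a,a'),(b,b')\big)=\int(f_{ab}-\bar f)(f_{a'b'}-\bar f)/\bar f .
\]
Then
\[
\E_0L^2=\E\prod_{i<j}\{1+p\,h(X_i,X_j)\}\le\E\exp\Big\{p\sum_{i<j}h(X_i,X_j)\Big\}.
\]
Let $\pi\in\mathbb R^9$ be the distribution of $X_1$. We have $\pi^\top h\pi=0$, and the Cauchy--Schwarz inequality gives $\|h\pi\|=O(t^3)$ and $\|h\|=O(t)$. Write the vector of counts of the nine values as $K\pi+\sqrt K\,S$. Then
\[
p\sum_{i<j}h(X_i,X_j)\le C\big\{pK^{3/2}t^3\|S\|+pKt(1+\|S\|^2)\big\}.
\]
By Hoeffding's inequality, $\|S\|$ has sub-Gaussian tails uniformly in $K$. Both coefficients on the right tend to zero, so $\E_0L^2\to1$. Hence $\E_0|L-1|\to0$, and the average power of any valid test over the prior is at most $\alpha+o(1)$.
\end{proof}

\end{document}
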